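# Comparing Distributions on Vertex Degrees in Random Hypergraphs via Majorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the degrees of any $M$ vertices of a non-uniform Erdős–Rényi hypergraph are, given their sum, stochastically majorised by uniform multinomial counts. This holds for every number $n$ of vertices and all hyperedge probabilities. The maximum degree, the degree variance and every other Schur-convex statistic therefore give goodness-of-fit tests which are valid in finite samples and need no parameter estimates. For mean degree at least one, we bound the total variation distance to the multinomial by $C\sqrt M\,\theta$, where $\theta$ is an explicit variance deficit. If in addition hyperedges have at most $n^{3/4}$ vertices, the distance tends to zero exactly when $\sqrt M\,\theta$ does. For independently placed hyperedges of prescribed sizes we obtain a stochastic Gale–Ryser theorem.

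**Keywords:** vertex degrees; Erdős–Rényi hypergraphs; stochastic majorisation; multinomial approximation; goodness of fit

## 1. Introduction

Group interactions, such as joint authorship or face-to-face contact, are naturally recorded as hypergraphs. A first step in analysing such data is to decide whether the vertex degrees are more uneven than a homogeneous model can explain. Even with independent hyperedges the null distribution is awkward: the degrees are dependent, and there is one unknown parameter for each hyperedge size.

Zhu, Xu and Reinert [17] use Stein's method to compare the joint degrees of $M$ vertices with Poisson and normal vectors, and they propose a test based on the maximum degree. Their bounds assume known parameters, and in their data examples the normal bound takes the trivial value 1.

Here we ask whether there is a reference distribution for which the error has a known *sign*. We show that there is. Throw the observed total degree, as independent balls, into $M$ equally likely boxes. The true degrees can always be coupled with these counts so that, simultaneously for all $r$, the $r$ largest degrees sum to at most the $r$ largest counts (Theorem 1). We then show how hyperedge sizes order degree distributions (Theorem 2), and we study when the comparison is asymptotically lossless (Theorem 3).

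Degree sequences have mostly been compared with conditioned independent variables asymptotically. See [12, 10] for graphs, [9] for $k$-uniform hypergraphs with $k<n^{a}$, $a<1/9$, and [6] for sufficiently dense uniform hypergraphs. Those results are finer than Theorem 3 where they apply, but they concern a single hyperedge size and give no inequality at finite $n$.

On the non-asymptotic side, Hoeffding's comparison of sampling with and without replacement [8], applied twice, gives the inequality of Theorem 1 for expectations of *convex* functions. It does not order tail probabilities, which is what a test requires. Berger [2] studies how the number of realisations of a degree sequence varies with majorisation. Stochastic majorisation is developed in [13], and majorisation couplings for allocations appear in [1]. Cohen and Sackrowitz [3] prove that Schur-convex tests of homogeneity are unbiased for independent observations from log-concave exponential families. We have not found Theorem 1 in the literature, even for graphs.

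Section 2 fixes notation and Section 3 states the results. Section 4 applies them to the data summaries in [17], and Section 5 discusses open questions. The proofs are in the appendix.

## 2. Preliminaries

For $y\in\mathbb N_0^M$ write $|y|=\sum_v y_v$ and $y!=\prod_v y_v!$. We write $\mathbf e_v$ for a unit vector and $(a)_r=a(a-1)\cdots(a-r+1)$.

The vector $y$ is *majorised* by $y'$, written $y\prec y'$, if $|y|=|y'|$ and, for each $r$, the $r$ largest entries of $y$ sum to at most the $r$ largest entries of $y'$. A *spreading move* replaces two entries $(a,b)$ with $a\ge b\ge1$ by $(a+1,b-1)$. It is classical that $y\prec y'$ exactly when $y'$ can be reached from $y$ by permutations and spreading moves [11].

A function $\phi$ is *Schur-convex* if $y\prec y'$ implies $\phi(y)\le\phi(y')$, and *Schur-concave* if $-\phi$ is Schur-convex. The maximum, the sample variance and the number of zero entries are Schur-convex, and so is any increasing function of a Schur-convex function. We write $Y\prec_{\rm st}Y'$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for all Schur-convex $\phi$. Besides the total variation distance $d_{TV}$ we use

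$$d_S(Y,Y')=\sup\big\{|\mathbb P(Y\in U)-\mathbb P(Y'\in U)|:\ \mathbf 1_U\text{ Schur-convex}\big\}\le d_{TV}(Y,Y').$$

Let ${\rm Mult}_t$ be the law of the counts of $t$ independent balls in $M$ equally likely boxes.

**Definition 1.** In the Erdős–Rényi hypergraph $\mathbb G_{n,(p_2,\dots,p_K)}$, each set $e\subseteq[n]$ with $2\le|e|\le K$ is a hyperedge with probability $p_e=p_{|e|}$, independently.

Fix $\mathcal M=\{1,\dots,M\}$ with $2\le M\le n$. Let $Y=(Y_v)_{v\in\mathcal M}$ be the degrees and $T=|Y|$. Let $Y^*$ be a vector which, given $T$, has law ${\rm Mult}_T$.

In $\mathbb G_{n,(p_2,\dots,p_K)}$ the mean degree is $\lambda=\sum_k\binom{n-1}{k-1}p_k$, which we assume is positive. By [17, Lemma 1], the variance and the covariance of the degrees are

$$\sigma_{\rm diag}=\sum_k\binom{n-1}{k-1}p_k(1-p_k),\qquad \sigma_{\rm off}=\sum_k\binom{n-2}{k-2}p_k(1-p_k).$$

We define the *variance deficit* $\theta\in[0,1]$ by $\sigma_{\rm diag}-\sigma_{\rm off}=\lambda(1-\theta)$, so that

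$$\lambda\theta=\sum_{k=2}^K\left[\binom{n-2}{k-2}p_k+\binom{n-2}{k-1}p_k^2\right].\tag{1}$$

## 3. Distributional Comparison Results for Joint Vertex Degrees

The comparison only needs the sampled vertices to be interchangeable. The rest of the model may be inhomogeneous.

**Theorem 1.** *Let hyperedges be present independently, with probabilities $p_e$ which are invariant under permutations of $\mathcal M$. This includes every $\mathbb G_{n,(p_2,\dots,p_K)}$. Then, for every $t$ with $\mathbb P(T=t)>0$ and every Schur-convex $\phi$,*

$$\mathbb E[\phi(Y)\mid T=t]\le\int\phi\;d\,{\rm Mult}_t .$$

*Moreover, $Y$ and $Y^*$ can be coupled so that $Y\prec Y^*$ almost surely.*

No such tail comparison is available for a single degree, since $Y_1$ and $Y_1^*$ have the same conditional mean.

A stochastic ordering turns a moment calculation into a distance bound, a principle used for Stein's method in [4]. Here it gives the following.

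**Corollary 1.** *In $\mathbb G_{n,(p_2,\dots,p_K)}$ the coupling can be chosen so that*

$$d_{TV}(Y,Y^*)\le\frac12\,\mathbb E\sum_{v\in\mathcal M}|Y_v-Y_v^*|\le\frac{(M-1)\lambda\theta}{2}.$$

The middle term is the expected number of balls that must be moved to turn $Y^*$ into $Y$. For the whole degree sequence of the graph $\mathbb G_{n,c/n}$ it is at most $(c+c^2)/2$, whatever the value of $n$.

**Example 1.** *Application: assessing fit without estimating parameters.*

Let $S$ be a Schur-convex statistic, such as the maximum degree. Define

$$\pi(y)={\rm Mult}_{|y|}\{y':S(y')\ge S(y)\}.$$

The set $\{\pi\le\alpha\}$ has a Schur-convex indicator, and it has probability at most $\alpha$ under each ${\rm Mult}_t$. Theorem 1 gives

$$\mathbb P(\pi(Y)\le\alpha\mid T)\le\alpha\qquad\text{for all }n,\ K,\ p_2,\dots,p_K .$$

Thus $\pi(Y)$ is a valid $p$-value which uses only the $M$ observed degrees. It is also valid for a sample from within one community of a hypergraph stochastic block model.

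The calibration cannot be improved uniformly over the model class. For fixed $M$ and $t$, Corollary 1 shows that the conditional law of $Y$ in $\mathbb G_{n,1/n}$ tends to ${\rm Mult}_t$ as $n\to\infty$.

A convenient choice of $S$ is the centred degree variance

$$X(y)=\sum_v\Big(y_v-\frac{|y|}M\Big)^2-|y|\Big(1-\frac1M\Big)=\sum_v(y_v)_2-\frac{(|y|)_2}{M}.\tag{2}$$

The events that two given balls share a box are pairwise independent. Hence under ${\rm Mult}_t$,

$$\mathbb EX=0,\qquad \operatorname{Var}X=2t(t-1)(M-1)/M^2.\tag{3}$$

### 3.1. The Effect of Hyperedge Sizes

Now prescribe sizes $s=(s_1,\dots,s_m)\in\{0,\dots,M\}^m$. Let $S_1,\dots,S_m$ be independent uniform subsets of $\mathcal M$ with $|S_i|=s_i$, so that repeated hyperedges are allowed. Their degree vector is $R(s)=\sum_i\mathbf 1_{S_i}$. The Gale–Ryser theorem [11] describes the possible values of $R(s)$ in terms of majorisation. The next result orders the distributions.

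**Theorem 2.** *Let $s,s'\in\{0,\dots,M\}^m$ have the same sum. Then*

$$R(s)\prec_{\rm st}R(s')\quad\Longleftrightarrow\quad s'\prec s .$$

In words, more uneven hyperedge sizes give more even degrees.

**Remark 1.** Theorem 2 fails when the hyperedges must be distinct. On six vertices, ten triples have a size vector (padded with zeros) which majorises that of fifteen pairs. Yet fifteen distinct pairs always give constant degrees, and ten distinct triples do not. Theorem 1 therefore needs a different argument.

### 3.2. Multinomial Approximation for $\mathbb G_{n,(p_2,\dots,p_K)}$

The distance $d_S(Y,Y^*)$ is the largest amount by which the rejection probability of a Schur-convex test falls short of its multinomial value. In sparse hypergraphs with small hyperedges, Corollary 1 makes it small for $M=o(n)$. The next theorem also reaches $M=n$.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ such that, in every $\mathbb G_{n,(p_2,\dots,p_K)}$ with $\lambda\ge1$ and for all $2\le M\le n$,*

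$$d_S(Y,Y^*)\le d_{TV}(Y,Y^*)\le C_0\sqrt M\,\theta .$$

*If also $K\le n^{3/4}$, then*

$$d_S(Y,Y^*)\ge c_0\min\{1,M\theta^2\}.$$

*Under these two conditions, each distance tends to zero if and only if $\sqrt M\,\theta\to0$.*

**Example 2.**

1. For graphs, $\theta=(1+(n-2)p)/(n-1)$. If $\lambda\ge1$ and $n\to\infty$, the distances tend to zero exactly when $\sqrt M\,p\to0$.
2. For $k$-uniform hypergraphs, $\theta=(k-1+(n-k)p)/(n-1)$. Take $M=n$, $\lambda\ge1$ and $k\le n^{3/4}$. The distances tend to zero exactly when $k=o(\sqrt n)$ and $p=o(n^{-1/2})$.
3. Take $K=n$ and $p_k=cn^{-k+1}$ with fixed $c\ge1$, as in [17, Example 1]. Then $\theta=O(1/n)$, so $d_{TV}(Y,Y^*)=O(\sqrt M/n)$ for all $M\le n$. The bound in [17] for the comparison with independent Poisson variables is of order $M^2/n$.

## 4. Real Data Applications

The figures below are calculated from the summaries in [17, Section 4.2], with the vertex sets treated as fixed.

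### 4.1. MADStat Coauthorship Data

Here $n=47{,}311$ and the total degree is $120{,}831$. For the fitted model, (1) gives $(n-1)\lambda\theta\approx6.41$ and $\sqrt n\,\theta\approx0.012$. By Corollary 1, the model's entire degree sequence arises from multinomial counts by moving, on average, at most $3.21$ balls.

The observed degree variance is $24.25$, so the observed value of $X$ exceeds $1.026\times10^6$. The variance in (3) is below $6.18\times10^5$. Chebyshev's inequality gives $\pi(Y)<6\times10^{-7}$. This rejects all Erdős–Rényi hypergraph models on these vertices at once, with no plug-in error.

### 4.2. Primary School Contact Data

For the full school, $n=242$, and the fitted model has $\theta\approx0.14$ and $\sqrt n\,\theta\approx2.2$. The test in Example 1 remains valid. Theorem 3 suggests that it is conservative when all the degrees are used, because the pair contacts are dense.

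## 5. Discussion and Future Work

Among Erdős–Rényi hypergraph models, the multinomial is the least favourable null distribution for every Schur-convex degree statistic. The comparison is one-sided, so it gives no test for degrees that are too even.

For dense hypergraphs a sharper reference would be useful. We do not know whether the degrees of a uniform hypergraph with a given number of hyperedges are always stochastically majorised by the conditioned binomials of [12, 9]. Our proof does not extend, because that likelihood ratio is not Schur-concave. For graphs with four vertices and three edges it is proportional to $2/81$ at $(2,2,1,1)$ and to $3/81$ at $(2,2,2,0)$.

The two bounds in Theorem 3 identify the threshold, but they differ by a square below it. We have not determined the exact rate there.

## Appendix A. Technical Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *Under the assumptions of Theorem 1, the function $y\mapsto y!\,\mathbb P(Y=y)$ is Schur-concave.*

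*Proof.* The function is symmetric, so it suffices to consider a spreading move on coordinates 1 and 2.

Reveal all hyperedges containing both or neither of the vertices 1 and 2. For each $f\subseteq[n]\setminus\{1,2\}$, reveal only how many of $f\cup\{1\}$ and $f\cup\{2\}$ are present. Let $N$ be the number of $f$ for which exactly one is present. Let $\kappa$ be the number of $f$ for which both are present, plus the number of hyperedges containing $\{1,2\}$.

The revealed information determines $Y_3,\dots,Y_M$. Since $p_{f\cup\{1\}}=p_{f\cup\{2\}}$, conditionally on this information,

$$(Y_1,Y_2)=(\kappa+B,\ \kappa+N-B),\qquad B\sim{\rm Bin}(N,1/2).\tag{4}$$

For $a+b=2\kappa+N$, the conditional probability of $(a,b)$, multiplied by $a!\,b!$, equals $2^{-N}N!\,(a)_\kappa(b)_\kappa$. For $a\ge b\ge1$ we have

$$(a+1)_\kappa(b-1)_\kappa\le(a)_\kappa(b)_\kappa .$$

Indeed, the left side vanishes if $b\le\kappa$. Otherwise $0\le(a+1-i)(b-1-i)\le(a-i)(b-i)$ for $0\le i<\kappa$. Averaging over the revealed information proves the lemma. ∎

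The correlation inequality in part (c) below is of the type used in [3], and we do not claim it as new. We give a short proof by the monotone Markov chain method of Harris [7].

**Lemma 2.** *Let $\phi$ and $\psi$ be Schur-convex.*

*(a) If $S$ is a uniform $j$-subset of $\mathcal M$, then $y\mapsto\mathbb E\phi(y+\mathbf 1_S)$ is Schur-convex.*

*(b) The function $y\mapsto\sum_vy_v\,\phi(y-\mathbf e_v)$ is Schur-convex.*

*(c) Under ${\rm Mult}_t$ we have $\operatorname{Cov}(\phi,\psi)\ge0$.*

*Proof.* The functions in (a) and (b) are symmetric. Consider a spreading move $(a,b)\to(a+1,b-1)$ on the first two coordinates, and suppress the other coordinates.

(a) Condition on $S\setminus\{1,2\}$. If $S$ contains both or neither of 1 and 2, the move remains a spreading move. Otherwise we need

$$\phi(a+1,b)+\phi(a,b+1)\le\phi(a+2,b-1)+\phi(a+1,b),$$

which holds because $(a,b+1)\prec(a+2,b-1)$.

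(b) The terms with $v\ge3$ do not decrease. For the other two terms, $(a-1,b)\prec(a,b-1)\prec(a+1,b-2)$ gives

$$a\phi(a-1,b)+b\phi(a,b-1)\le(a+b)\phi(a,b-1)\le(a+1)\phi(a,b-1)+(b-1)\phi(a+1,b-2).$$

The last term is absent when $b=1$.

(c) Let $t\ge1$. Let $Q$ be the Markov kernel which removes a uniformly chosen ball and puts it in a uniform box. It is irreducible, aperiodic and reversible for ${\rm Mult}_t$. By (a) and (b), each $\psi_i=Q^i\psi$ is Schur-convex. If $(V,V')$ is one stationary step, then telescoping and reversibility give

$$\operatorname{Cov}(\phi,\psi)=\sum_{i\ge0}\mathbb E\big[\phi(V)(\psi_i-Q\psi_i)(V)\big]=\frac12\sum_{i\ge0}\mathbb E\big[(\phi(V)-\phi(V'))(\psi_i(V)-\psi_i(V'))\big].$$

Moving one ball is a spreading move, a permutation, or the reverse of a spreading move. So $V$ and $V'$ are always comparable, and every product on the right is non-negative. ∎

*Proof of Theorem 1.* Given $T=t$, the density $g$ of $Y$ with respect to ${\rm Mult}_t$ is proportional to $y!\,\mathbb P(Y=y)$. By Lemmas 1 and 2(c),

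$$\mathbb E[\phi(Y)\mid T=t]-\int\phi\,d\,{\rm Mult}_t=\operatorname{Cov}(\phi,g)\le0 .$$

Strassen's theorem [15] states that two laws on a finite partially ordered set, ordered on all increasing functions, admit an ordered coupling. Apply it, for each $t$, to the decreasing rearrangements of $Y$ and $Y^*$. Then apply one common uniform permutation to both. As both vectors are exchangeable, the result is the required coupling. ∎

### A.2. Proof of Corollary 1

A spreading move increases $\sum_vy_v^2$ by at least 2, and it changes the decreasing rearrangement by at most 2 in $\ell^1$. In the coupling just constructed, therefore,

$$\sum_v|Y_v-Y_v^*|\le\sum_v(Y_v^*-T/M)^2-\sum_v(Y_v-T/M)^2 .$$

The right side has mean $(M-1)\lambda-(M-1)(\sigma_{\rm diag}-\sigma_{\rm off})=(M-1)\lambda\theta$. The left side is at least 2 whenever $Y\ne Y^*$. ∎

### A.3. Proof of Theorem 2

Suppose $s'\prec s$. It suffices to treat one spreading move, from $(s_1',s_2')=(a,b)$ to $(s_1,s_2)=(a+1,b-1)$.

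Let $\phi$ be Schur-convex. By Lemma 2(a), so is $\psi(y)=\mathbb E\phi(y+\sum_{i\ge3}\mathbf 1_{S_i})$. For fixed $|S_1|+|S_2|$, the value $\psi(\mathbf 1_{S_1}+\mathbf 1_{S_2})$ is an increasing function of $|S_1\cap S_2|$. We show that this overlap is stochastically smaller for $s$ than for $s'$.

Start with independent uniform sets of sizes $a$ and $b-1$. Suppose they have overlap $h$ and leave $z$ vertices uncovered.

- Adding a uniform new vertex to the first set gives the sizes in $s$. It raises the overlap with probability $(b-1-h)/(b-1-h+z)$.
- Adding a uniform new vertex to the second set gives the sizes in $s'$. It raises the overlap with probability $(a-h)/(a-h+z)$.

The first probability is at most the second, so $R(s)\prec_{\rm st}R(s')$.

Conversely, the largest possible sum of $r$ coordinates of $R(s)$ is $\sum_i\min\{s_i,r\}$, attained by nested sets. Thus $R(s)\prec_{\rm st}R(s')$ implies $\sum_i\min\{s_i,r\}\le\sum_i\min\{s_i',r\}$ for $0\le r\le M$. For vectors with equal sums this is equivalent to $s'\prec s$ [11]. ∎

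### A.4. Proof of Theorem 3: the Upper Bound

Throughout, $C$ denotes absolute constants. Put $\delta=\sqrt M\,\theta$. We may assume that $\delta$ is below a small absolute constant, in particular that $\delta\le1/200$. With $j_e=|e\cap\mathcal M|$, formula (1) gives

$$\sum_ep_ej_e=M\lambda,\qquad\sum_ep_e^2j_e\le M\lambda\theta,\qquad\sum_ep_e(j_e)_2\le M^2\lambda\theta.\tag{5}$$

#### Case 1: $\lambda\theta\ge1/16$

Let $g$ be the density from the proof of Theorem 1. The squared total variation distance given $T=t$ is at most $1-(\mathbb E\sqrt g)^2=\operatorname{Var}\sqrt g$, computed under ${\rm Mult}_t$.

We apply the Efron–Stein inequality [5] to the $t$ independent balls. It bounds the variance by $t/2$ times the mean squared change caused by resampling one ball. Put $\alpha_v(y)=(y_v+1)\mathbb P(Y=y+\mathbf e_v)$, and use $t\,{\rm Mult}_{t-1}(y)=M(y_v+1){\rm Mult}_t(y+\mathbf e_v)$. Averaging over $t$ gives

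$$d_{TV}(Y,Y^*)^2\le\frac M2\sum_y\Big(\sqrt{\alpha_1(y)}-\sqrt{\alpha_2(y)}\Big)^2.\tag{6}$$

The function $(\sqrt a-\sqrt b)^2$ is jointly convex and at most $(a-b)^2/(a+b)$. We may therefore bound the sum under the conditional law (4) and then average.

Under (4), write $(y_1,y_2)=(\kappa+i-1,\kappa+N-i)$ with $0\le i\le N+1$. Put $\omega_i=\binom{N+1}{i}2^{-N-1}$ and $\xi=1-2i/(N+1)$. Then

$$\alpha_1-\alpha_2=2\kappa\xi\,\omega_i,\qquad\alpha_1+\alpha_2=\big(2\kappa+(N+1)(1-\xi^2)\big)\omega_i .$$

Under the weights $\omega_i$, the variable $\xi$ is the mean of $N+1$ independent signs. So $\mathbb E\xi^2=(N+1)^{-1}$ and $\mathbb E\xi^4\le3(N+1)^{-2}$. The terms with $\xi^2\le1/2$ contribute at most $8\kappa^2/(N+1)^2$. The others contribute at most $2\kappa\,\mathbb P(\xi^2>1/2)\le24\kappa/(N+1)^2$. Hence

$$d_{TV}(Y,Y^*)^2\le16M\,\mathbb E\frac{\kappa^2}{(N+1)^2}.$$

Both $\kappa$ and $N$ are sums of independent indicators, with $\mathbb E\kappa=\lambda\theta$ and $\mathbb EN=2\lambda(1-\theta)\ge\lambda$. A product of two summands of $\kappa$ is independent of all but at most two summands of $N$. Deleting those two reduces $N+1$ by a factor of at most 3. Thus the last expectation is at most $9\,\mathbb E\kappa^2\;\mathbb E(N+1)^{-2}$. Moreover,

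$$\mathbb E\kappa^2\le\lambda\theta+\lambda^2\theta^2\le17\lambda^2\theta^2,\qquad \mathbb E(N+1)^{-2}\le2\int_0^1(1-s)\,\mathbb Es^N\,ds\le\frac2{\lambda^2},$$

where we used $\mathbb Es^N\le\exp(-\lambda(1-s))$. This gives $d_{TV}(Y,Y^*)\le C\delta$.

#### A norm estimate

For the other case we identify signed measures on $\mathbb N_0^M$ with their generating functions in $x=(x_1,\dots,x_M)$. The sum of the absolute coefficients, $\|\cdot\|_1$, is a Banach algebra norm. Write

$$\bar x=\frac1M\sum_vx_v,\qquad x^S=\prod_{v\in S}x_v,\qquad b_j(x)=\binom Mj^{-1}\sum_{|S|=j}x^S .$$

Then ${\rm Mult}_t$ corresponds to $\bar x^t$. The following is a multinomial analogue of the Charlier–Parseval method [16].

For a formal power series $\Phi(w)=\sum_\gamma\Phi_\gamma w^\gamma$ and $\mu>0$, put

$$\mathcal N_\mu(\Phi)^2=\sum_\gamma\Phi_\gamma^2\,\gamma!\,\mu^{-|\gamma|}.$$

When finite, this equals $\mathbb E|\Phi(Z/\sqrt\mu)|^2$, where $Z$ has independent standard complex Gaussian entries.

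Say that $\Phi$ *represents* a polynomial $g$ if $\Phi(w)-g(\mathbf 1+w)$ is divisible by $w_1+\dots+w_M$. Let $|g|_\mu$ be the infimum of $\mathcal N_\mu(\Phi)$ over such $\Phi$. This is a seminorm, decreasing in $\mu$.

Say that $g$ has *index* $\beta$ if $g(\mathbf 1)=1$ and some representative has coefficients bounded in modulus by those of $\prod_v\Psi(w_v)$. Here $\Psi$ must have non-negative coefficients and satisfy $\Psi(0)=1$ and $\Psi(z)\le\exp(\beta z^2)$ for $z\ge0$. Indices add under multiplication.

**Lemma 3.**

*(a) If $g$ is homogeneous of degree $t\ge3M\mu$, then $\|g\|_1\le|g|_\mu$.*

*(b) $|gh|_{\mu+\nu}\le|g|_\mu|h|_\nu$.*

*(c) If $g$ has index $\beta$ and $\beta\sqrt M/\mu\le1/4$, then $|g-1|_\mu\le3\beta\sqrt M/\mu$.*

*(d) The polynomial $b_j$ has index $(j)_2/(M)_2$, and $b_j(x_1^2,\dots,x_M^2)$ has index $6j/M$.*

*Proof.* (a) By Cauchy–Schwarz,

$$\|g\|_1^2\le\frac{M^t}{t!}\sum_yg_y^2\,y!=\frac{M^t}{t!}\,\mathbb E|g(Z)|^2.$$

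Let $\Phi$ represent $g$, with homogeneous parts $\Phi_r$, and put $Z^\circ=Z-\bar Z\mathbf 1$, where $\bar Z$ is the average of the entries. Then $g(Z)=\sum_{r\le t}\bar Z^{\,t-r}\Phi_r(Z^\circ)$.

The variable $\bar Z$ is independent of $Z^\circ$, its powers are orthogonal, and $\mathbb E|\bar Z|^{2i}=i!/M^i$. Also $\Phi_r(Z^\circ)=\mathbb E[\Phi_r(Z)\mid Z^\circ]$. Therefore

$$\|g\|_1^2\le\sum_{r\le t}\frac{M^r}{(t)_r}\,\mathbb E|\Phi_r(Z)|^2\le\mathcal N_\mu(\Phi)^2,$$

since $(t)_r\ge(t!)^{r/t}\ge(t/3)^r$.

(b) Apply Cauchy–Schwarz to each coefficient of a product of representatives, using

$$\sum_{\gamma'+\gamma''=\gamma}\frac{\mu^{|\gamma'|}\nu^{|\gamma''|}}{\gamma'!\,\gamma''!}=\frac{(\mu+\nu)^{|\gamma|}}{\gamma!}.$$

(c) Put $a=\beta/\mu\le1/4$. As $|Z_1|^2$ is standard exponential,

$$\mathbb E|\Psi(Z_1/\sqrt\mu)-1|^2\le\mathbb E\big(\exp(a|Z_1|^2)-1\big)^2=\frac{2a^2}{(1-a)(1-2a)}\le\frac{16a^2}3 .$$

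Hence $|g-1|_\mu^2\le(1+16a^2/3)^M-1\le9Ma^2$.

(d) Let $E_r$ be the elementary symmetric polynomials. Then

$$b_j(\mathbf 1+w)=\sum_{r\le j}\frac{(j)_r}{(M)_r}E_r(w).$$

Modulo $\sum_vw_v$, we may replace $E_r(w)$ by the part of degree $r$ in $\prod_v(1+w_v)\exp(-w_v)$. This product has no linear part, and it is dominated coefficientwise by $\prod_v\varphi(w_v)$, where

$$\varphi(z)=1+\sum_{r\ge2}\frac{(r-1)z^r}{r!}\le\exp(z^2)\qquad(z\ge0).$$

The inequality follows from $\varphi'(z)=z\exp(z)$ and $\exp(z)\le2\exp(z^2)$. For $r\ge2$ we have $(j)_r/(M)_r\le s^r$ with $s^2=(j)_2/(M)_2$. So $\Psi(z)=\varphi(sz)$ proves the first claim.

For the second claim the argument of $E_r$ is $(2w_v+w_v^2)_v$. We may replace $E_r$ by the coefficient of $\tau^r$ in

$$\prod_v(1+2\tau w_v+\tau w_v^2)\exp(-2\tau w_v).$$

As a series in $(\tau,w)$, this is dominated by $\prod_v[\varphi(2\tau w_v)+\tau w_v^2\exp(2\tau w_v)]$. Since $(j)_r/(M)_r\le s^r$ for all $r$ when $s=j/M$, we may take

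$$\Psi(z)=\varphi(2sz)+sz^2\exp(2sz)\le\exp(4s^2z^2)(1+2sz^2)\le\exp(6sz^2).\qquad∎$$

#### Case 2: $\lambda\theta<1/16$

Put $u_e=x^{e\cap\mathcal M}$ and

$$F=\prod_e\big(1+p_e(u_e-1)\big),\qquad\tilde F=\prod_e\big(1+p_e(b_{j_e}-1)\big),\qquad F^*=\mathbb E\,\bar x^{T}.$$

Then $F$ and $F^*$ are the laws of $Y$ and $Y^*$. We show that both are within $C\delta$ of $\tilde F$.

Call $e$ *small* if $j_e-1\le\sqrt M/100$; then $j_e\le2\sqrt M$. By (5), the other hyperedges have $\sum p_ej_e\le100\delta M\lambda$. So the small ones have $\sum p_ej_e\ge M\lambda/2$.

Consider a family of small hyperedges with $\sum p_ej_e\ge M\nu$, and let $t$ be the sum of $j_e$ over its present members. Chernoff's bound gives

$$\mathbb P(t<M\nu/2)\le\exp(-\sqrt M\,\nu/16).\tag{7}$$

*Step 1: comparing $\tilde F$ with $F^*$.* Let $f=\prod_ib_{j_i}$, with $t=\sum_ij_i\ge1$ and $A=\sum_i(j_i)_2$. Then $f$ has index $2A/M^2$, and the constant 1 represents $\bar x^t$. Apply Lemma 3(a) and (c) with $\mu=t/(3M)$, using the trivial bound 2 when the condition in (c) fails. This gives

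$$\|f-\bar x^t\|_1\le\frac{48A}{t\sqrt M}.$$

Now $\tilde F$ is the expectation of $\prod_{e\text{ present}}b_{j_e}$. Conditioning on the presence of a hyperedge only increases $T$. Hence

$$\|\tilde F-F^*\|_1\le\frac{48}{\sqrt M}\sum_ep_e(j_e)_2\;\mathbb E\frac1{\max\{1,T\}}.$$

By (7) and $\lambda\ge1$, the last expectation is at most $4/(M\lambda)+\exp(-\sqrt M\lambda/32)\le C/(M\lambda)$. With (5) we obtain $\|\tilde F-F^*\|_1\le C\delta$.

*Step 2: smoothing.* Let $G$ be the product of the factors of $\tilde F$ over a family of small hyperedges with $\sum p_ej_e\ge M\nu$. Put $q_j=b_j(x_1^2,\dots,x_M^2)-b_j^2$. We claim that, for $|S|=j\ge1$,

$$\|q_jG\|_1\le\frac{Cj}{\sqrt M\,\nu},\qquad\|(x^S-b_j)^2G\|_1\le\frac{Cj}{\nu}.\tag{8}$$

Write $G$ as a mixture of products $f$, as in Step 1. By (7), those of degree $t<M\nu/2$ contribute at most $C/(\sqrt M\nu)$ to either norm.

For the others put $\mu=t/(9M)\ge\nu/18$. Since $A\le t\sqrt M/100$, Lemma 3(c) gives $|f|_\mu\le2$. By parts (a) and (b), every homogeneous $g$ then satisfies $\|gf\|_1\le2|g|_{2\mu}$.

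Both terms of $q_j$ have index $6j/M$. So $|q_j|_{2\mu}\le Cj/(\sqrt M\mu)$ when $j\le\sqrt M\mu/24$. Otherwise we use $\|q_jf\|_1\le2$.

If $j\le\mu$, then $|x^S-1|_\mu^2\le(1+1/\mu)^j-1\le2j/\mu$, and by averaging the same bound holds for $b_j$. Thus

$$|(x^S-b_j)^2|_{2\mu}\le|x^S-b_j|_\mu^2\le8j/\mu.$$

If $j>\mu$ we use $\|(x^S-b_j)^2f\|_1\le4$. This proves (8).

*Step 3: comparing $F$ with $\tilde F$.* We expand an exponential and share the smoothing among the factors of each term, as in Kerstan's method; see Roos [14].

The factors of $F$ and $\tilde F$ agree unless $0<j_e<M$. Such a hyperedge has size $k\le n-1$, so

$$(n-1)p_k^2\le\binom{n-1}{k-1}p_k^2\le\lambda\theta<1/16.$$

Hence $p_e\le\min\{1/4,M^{-1/2}\}$.

For $p\le1/4$ and a probability generating function $u$, the series $\ell_p(u)=\log(1+p(u-1))$ converges in norm, with $\|\ell_p''(u)\|_1\le4p^2$ and $\|\ell_p'''(u)\|_1\le16p^3$. We have $F=\tilde F\exp(D)$, where

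$$D=\sum_{e:\,0<j_e<M}\big[\ell_{p_e}(u_e)-\ell_{p_e}(b_{j_e})\big].$$

Apply Taylor's formula on the segment from $b=b_{j_e}$ to $u_e$, which consists of probability generating functions. The summand equals

$$\ell_{p_e}'(b)(u_e-b)+\tfrac12\ell_{p_e}''(b)(u_e-b)^2+\rho_e\,(u_e-b)^2,\qquad\|\rho_e\|_1\le6p_e^3 .$$

Among the hyperedges with given $|e|$ and $j_e$, the average of $u_e-b$ is zero and the average of $(u_e-b)^2$ is $q_{j_e}$. So (5) and (8) give

$$\|DG\|_1\le\frac C\nu\sum_{e:\,0<j_e<M}p_e^2j_e\big(M^{-1/2}+p_e\big)\le\frac{C\delta\lambda}\nu,\qquad\|D\|_1\le CM\lambda\theta .$$

We claim that $\|D^r\tilde F\|_1\le(Cr\delta)^r$ for all $r\ge1$. If $r>\sqrt M\lambda/8$, this follows from the bound on $\|D\|_1$.

Otherwise each small hyperedge has $p_ej_e\le M\lambda/(4r)$. We can then greedily form $r$ disjoint families of small hyperedges, each with $\sum p_ej_e$ between $M\lambda/(4r)$ and $M\lambda/(2r)$. Let $G_1,\dots,G_r$ be their products. The remaining factor of $\tilde F$ has norm 1, so $\|D^r\tilde F\|_1\le\prod_i\|DG_i\|_1$. The claim follows with $\nu=\lambda/(4r)$.

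For $\delta$ small enough we conclude that

$$\|F-\tilde F\|_1\le\sum_{r\ge1}\frac{(Cr\delta)^r}{r!}\le C\delta.$$

Together with Step 1, this proves the upper bound. ∎

### A.5. Proof of Theorem 3: the Lower Bound

We use the statistic $X$ from (2). By (5) and $\lambda\ge1$, we have $\mathbb E(T)_2\le2M^2\lambda^2$. So (3) and the calculation in A.2 give

$$\mathbb EX(Y^*)=0,\qquad\operatorname{Var}X(Y^*)\le4M\lambda^2,\qquad\mathbb EX(Y)=-(M-1)\lambda\theta .$$

Let $I_e$ be the hyperedge indicators, $J_e=I_e-p_e$ and $\zeta_e=\mathbf 1_{e\cap\mathcal M}-(j_e/M)\mathbf 1$. Then

$$X(Y)=\sum_{e\ne e'}I_eI_{e'}\langle\zeta_e,\zeta_{e'}\rangle-\frac1M\sum_eI_e(j_e)_2.$$

Since $\sum_ep_e\zeta_e=0$,

$$X(Y)-\mathbb EX(Y)=\sum_{e\ne e'}J_eJ_{e'}\langle\zeta_e,\zeta_{e'}\rangle-\sum_eJ_e\Big(2p_e\|\zeta_e\|_2^2+\frac{(j_e)_2}M\Big).$$

The two sums are uncorrelated. The covariance matrix of $\sum_eJ_e\zeta_e$ has the eigenvalue $\lambda(1-\theta)$ with multiplicity $M-1$, and its other eigenvalue is zero. So the first sum has variance at most $2M\lambda^2$.

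The second sum has variance at most

$$8\sum_ep_e^3\|\zeta_e\|_2^4+\frac2{M^2}\sum_ep_e\big((j_e)_2\big)^2.\tag{9}$$

We have $p_e\|\zeta_e\|_2^2\le\lambda$. Indeed, $\zeta_e=0$ if $|e|=n$, and otherwise $\|\zeta_e\|_2^2\le j_e\le n-1\le\binom{n-1}{|e|-1}$. By (5), the first term of (9) is therefore at most $8M\lambda^2$.

For a uniform $k$-set containing two given vertices of $\mathcal M$, the variable $j_e-2$ is hypergeometric with mean at most $KM/n\le M^{3/4}$. Hence $(j_e)_2$ has mean at most $(2+M^{3/4})^2\le9M^{3/2}$. Summing over ordered pairs of vertices, the second term of (9) is at most $18M^{3/2}\lambda\theta\le18\delta M\lambda^2$.

Put $U=X(Y)/(\lambda\sqrt M)$ and $U^*=X(Y^*)/(\lambda\sqrt M)$. Then $\mathbb EU^*=0$ and $\mathbb EU=-\eta$ with $\delta/2\le\eta\le\delta$. The two variances sum to at most $V=14+18\delta$.

Each event $\{X>x\}$ has a Schur-convex indicator. For $L>0$, we use $d_S=d_S(Y,Y^*)$ on $[-\eta-L,L]$ and Chebyshev's inequality outside this interval:

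$$\eta=\int_{\mathbb R}\big[\mathbb P(U^*>x)-\mathbb P(U>x)\big]\,dx\le(2L+\eta)\,d_S+\frac VL .$$

Taking $L=2V/\eta$ gives $d_S\ge\eta^2/(8V+2\eta^2)\ge c_0\min\{1,\delta^2\}$. ∎
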